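# A Short Consistency Proof for Intervention Target Estimation in Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the recovery of unknown soft intervention targets in linear structural equation models (SEMs). Varıcı, Shanmugam, Sattigeri, and Tajer proposed the algorithm CITE for this task. They proved its consistency using formulas for marginalized SEMs and a case analysis of d-connecting paths. We give a short, self-contained proof that needs neither. It takes one block of the matrix equation satisfied by a difference of precision matrices, on one explicitly chosen ancestral set. The proof covers the theorem as printed, as well as the broader version addressed by the original argument. We also show that the absence of cancellations, on which that argument tacitly relies, holds for almost all parameters and cannot be omitted from the broader version.

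## 1 Introduction

A directed acyclic graph (DAG) describes how each variable of a system is generated from its direct causes. An intervention alters some of these mechanisms, and the altered nodes, called its targets, are often unknown. Locating them is difficult because their effects spread. Marginal variances change at their descendants, and diagonal entries of the precision matrix change at their parents.

The Causal Intervention Target Estimator (CITE) of Varıcı et al. [1] compares observational and interventional precision matrices over selected subsets of the variables. It clears a node when the node's diagonal entry agrees in the two models on some tested subset. The main theorem of [1] states that, given the population covariances, the remaining nodes are exactly the targets. Faithfulness directly ensures that no target is cleared. The work lies in showing that the restricted search clears every other node.

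We show this with one observation: *if the difference of two precision matrices is supported on a set of variables, then marginalizing onto that set leaves the difference unchanged.* The contributions are the following.

- We prove the consistency theorem [1, Theorem 1] from the definition of a linear SEM. The whole argument consists of the first three proofs in Appendix A.
- For each node that reaches the search stage, we identify its entire column of the precision difference on an explicit tested set.
- We isolate three identities that [1] uses to describe the first two steps of CITE and prove that they hold generically. A four-node example shows that the algorithm can fail without them.

## 2 Related work

**Consistency of CITE:** The only earlier proof that we know is the one in [1]. It derives the parameters of a marginalized SEM by Schur complements and deduces an invariance statement for their noise variances. It then augments the graph with an intervention node, rules out d-connecting paths case by case, and converts d-separation into equality of precision entries through cited results. We keep its guiding idea, which is to test a node together with its intervened ancestors and their parents, but without its descendants. Lemma 1 and Proposition 1 replace all the steps just listed. Later studies analyze different algorithms, for latent variables [2], nonlinear models [3], and difference graphs [4, 5].

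**Differences of precision matrices:** The ingredients of Lemma 1 are known. Zhao et al. [6] use the equation $\Sigma^{(1)}\Delta\Sigma^{(2)}=\Sigma^{(2)}-\Sigma^{(1)}$ to estimate a precision difference $\Delta$. Squires et al. [7] expand such a difference into rank-one terms. Wang et al. [8] and Ghoshal et al. [9] discard the nodes whose rows of $\Delta$ vanish. The latter justify this, for invariant noise variances, by the marginalization formulas later used in [1]. The seed sets of Djordjilović and Chiogna [10] express the same localization for Gaussian distributions.

**Ancestral sets:** Restricting a model to an ancestral set is a classical device for proving Markov properties [11], including interventional ones [12]. Detecting a change of mechanism at a childless node is also the basis of [3]. Our contribution is to combine these tools into a direct proof for the search performed by CITE.

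## 3 Problem definition

For $m\in\{1,2\}$, consider the linear SEM

$$X=(B^{(m)})^\top X+\epsilon^{(m)}$$

on the nodes $[p]=\{1,\dots,p\}$. The noise terms are uncorrelated and have variances $(\sigma_i^{(m)})^2>0$. The two models share a topological order, and $\mathcal G$ is the DAG that has the edge $j\to i$ when $B^{(m)}_{ji}\neq0$ for some $m$.

We write $\mathrm{Pa}(i)$ for the parents of $i$ in $\mathcal G$, and $\mathrm{Fa}(i)=\{i\}\cup\mathrm{Pa}(i)$. The ancestor set $\mathrm{An}(i)$ includes $i$, and the descendant set $\mathrm{De}(i)$ excludes it. A set is *ancestral* if it contains the parents of each of its members.

**Soft intervention model.** The target set is $\mathcal I=\{i:\sigma_i^{(1)}\ne\sigma_i^{(2)}\}$. The weights into a target may change arbitrarily. The weights into any other node are the same in both models.

Let $\Sigma^{(m)}$ be the covariance matrix of model $m$. For $S\subseteq[p]$, define

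$$\Theta^{(m)}_S=\big(\Sigma^{(m)}_{SS}\big)^{-1},\qquad \Delta_S=\Theta^{(1)}_S-\Theta^{(2)}_S .$$

The goal is to recover $\mathcal I$ from $\Sigma^{(1)}$ and $\Sigma^{(2)}$. We work in the population setting, in which every $\Delta_S$ is available exactly.

## 4 Algorithm and main results

We first restate CITE [1, Algorithm 1] and then give the guarantees. The proofs are in Appendix A.

**Step 1: Screening.** Form the sets

$$S_\Delta=\{k:[\Delta_{[p]}]_{kk}\ne0\},\qquad J_0=\{j\in S_\Delta:\mathrm{An}(j)\cap\mathcal I=\emptyset\}.$$

**Step 2: Forming classes.** Give each $k\in S_\Delta\setminus J_0$ the *label*

$$J_0^k=\{j\in J_0:\mathrm{An}(j)\cap\mathrm{An}(k)\neq\emptyset\}.\tag{1}$$

Partition $S_\Delta\setminus J_0$ into classes $\mathcal A_1,\dots,\mathcal A_L$ of nodes with equal labels.

**Step 3: Searching each class.** With $k$ any node of $\mathcal A_\ell$, let

$$\mathcal M_\ell=J_0^k\cup\{u\in S_\Delta\setminus J_0:J_0^u\subsetneq J_0^k\}.$$

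The *tested sets* of this class are the sets $\mathcal M_\ell\cup A$ with $A\subseteq\mathcal A_\ell$. A node $k\in\mathcal A_\ell$ is *cleared* if $[\Delta_S]_{kk}=0$ for one of these sets $S\ni k$. The output $\hat{\mathcal I}$ consists of the nodes of the classes that are not cleared.

As in the pseudocode of [1], the sets $J_0$ and $J_0^k$ are specified graphically. The proof in [1] connects the graph to the covariances by asserting three identities:

$$S_\Delta=\mathcal I\cup\mathrm{Pa}(\mathcal I),\tag{2}$$

$$J_0=\{j\in S_\Delta:\Sigma^{(1)}_{jj}=\Sigma^{(2)}_{jj}\},\tag{3}$$

$$J_0^k=\{j\in J_0:[\Delta_{\{j,k\}}]_{jk}\neq0\}\quad\text{for }k\in S_\Delta\setminus J_0.\tag{4}$$

An implementation uses the right-hand sides of (3) and (4). All three identities presuppose that no accidental cancellation occurs. We return to them in Section 4.2.

### 4.1 Consistency of $\mathcal I$ recovery

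The *restricted SEM* on a set $S$ is obtained by linearly regressing each $X_i$, $i\in S$, on its other ancestors in $S$. Denote the coefficients by $[B_S]_{ji}$ and the residual variance by $\sigma_{S,i}^2$. If $S$ is ancestral, these regressions are the original structural equations, so $B_S=B_{SS}$. This notation is needed only to express the hypothesis of [1].

**Assumption 1 ($\mathcal I$-faithfulness [1]).** For all $i,j\in S\subseteq[p]$:

- **(A1)** $i\in\mathcal I$ implies $\sigma^{(1)}_{S,i}\ne\sigma^{(2)}_{S,i}$.
- **(A2)** $\sigma^{(1)}_{S,i}\ne\sigma^{(2)}_{S,i}$ implies $[\Delta_S]_{ii}\neq0$.
- **(A3)** $[B^{(m)}_S]_{ji}\ne0$ for some $m$ implies $[\Delta_S]_{ji}\ne0$.

Together, (A1) and (A2) give

$$[\Delta_S]_{ii}\neq0\quad\text{whenever } i\in\mathcal I\cap S.\tag{5}$$

With $e_i$ the $i$-th coordinate vector, define

$$v_i^{(m)}=\frac{e_i-B^{(m)}e_i}{\sigma_i^{(m)}},\qquad D_i=v_i^{(1)}v_i^{(1)\top}-v_i^{(2)}v_i^{(2)\top}.$$

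The matrix $D_i$ records the change in the mechanism of node $i$. It vanishes outside $\mathrm{Fa}(i)\times\mathrm{Fa}(i)$, and it is zero if $i\notin\mathcal I$.

**Lemma 1.** *Let $R$ be ancestral, and let $S\subseteq R$ contain $\mathrm{Fa}(i)$ for every target $i\in R$. Then*

$$\Delta_S=\sum_{i\in R}[D_i]_{SS}.$$

*In particular, if $k\in S$ has no child in $R$, then $[\Delta_S]_{jk}=[D_k]_{jk}$ for all $j\in S$.*

The next statement shows that Step 3 always encounters such a set.

**Proposition 1.** *Suppose that $\mathcal I\cup\mathrm{Pa}(\mathcal I)\subseteq S_\Delta$, and let $k\in\mathcal A_\ell$. Then $\mathcal M_\ell$ contains no descendant of $k$, and the tested set*

$$S=\mathcal M_\ell\cup\big(\mathcal A_\ell\setminus\mathrm{De}(k)\big)$$

*satisfies $[\Delta_S]_{jk}=[D_k]_{jk}$ for all $j\in S$. In particular, $[\Delta_S]_{kk}=(\sigma_k^{(1)})^{-2}-(\sigma_k^{(2)})^{-2}$.*

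**Theorem 1 (Consistency).** *Given the population covariance matrices, CITE returns $\hat{\mathcal I}=\mathcal I$ under either of the following hypotheses:*

- *(a) Assumption 1;*
- *(b) condition (5) and $\mathrm{Pa}(\mathcal I)\subseteq S_\Delta$.*

*Under (a), the conclusion also holds when $J_0$ and the labels are computed from the right-hand sides of (3) and (4), without assuming those identities.*

Part (a) is Theorem 1 of [1] as printed, with no added hypothesis. However, (A3) is printed for all nodes $i$, and our proof shows that it then forces every non-target to be parentless. This excludes even Example 1 of [1], so (A3) was presumably intended for targets only.

Part (b) is therefore the substantive statement, and it is the one that the argument in [1] addresses. That argument uses both (5) and (2), which imply the hypotheses of (b). Part (b) allows every DAG and every target set, and it does not use (A3).

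**Remark 1.** Proposition 1 also replaces the path analysis that [1] uses to exclude false parents in its Theorem 2. Let $i\in\mathcal A_\ell$ be a target, and let $j\in\mathcal M_\ell\cup\mathcal A_\ell$ be neither a target nor a parent of $i$. Then $[\Delta_S]_{ji}=0$ on some tested set. Indeed, take $k=i$ if $j\notin\mathrm{De}(i)$, and $k=j$ otherwise.

### 4.2 Exactness of Steps 1 and 2

The results of this subsection are not used to prove Theorem 1. They settle the status of the identities (2)–(4).

**Proposition 2.** *Fix $\mathcal G$ and $\mathcal I$. Take as parameters the edge weights and noise variances of both models, with those of the non-targets shared. Outside a Lebesgue null set of parameters, (2)–(5) all hold.*

By Theorem 1(b), CITE implemented from the covariances alone is thus consistent for almost all parameters. The exceptional set cannot be removed by the targets-only version of Assumption 1.

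**Proposition 3.** *There is a pair of SEMs on four nodes that satisfies (A1), (A2), and (A3) for $i\in\mathcal I$, and on which CITE returns $\hat{\mathcal I}\neq\mathcal I$.*

Hence the inclusion in Theorem 1(b) cannot simply be dropped, whatever the method of proof.

**Remark 2.** A small change to Step 1 makes this inclusion automatic. Following [8], let $S_\Delta$ index the nonzero *rows* of $\Delta_{[p]}$. Then (A3) for targets, with $S=[p]$, gives $\mathrm{Pa}(\mathcal I)\subseteq S_\Delta$. The proof of Theorem 1(b) is unaffected, since it uses only that $S_\Delta$ contains the targets and their parents.

## 5 Conclusion

The consistency of CITE follows from two facts. A precision difference is preserved by marginalizing onto any set that supports it, and the labels of Step 2 can only grow along edges. The argument uses second moments only and makes the role of each hypothesis explicit. It concerns the population setting, and we have not revisited the sample complexity bound of [1].

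## Appendix A: Theoretical analysis

**Proof of Lemma 1.** Fix one of the two models. Since $R$ is ancestral, $(\mathrm{Id}-B_{RR})^\top X_R=\epsilon_R$. Taking covariances and inverting gives

$$\Theta_R=(\mathrm{Id}-B_{RR})\,\mathrm{diag}(\sigma_i^{-2})_{i\in R}\,(\mathrm{Id}-B_{RR})^\top=\sum_{i\in R}[v_iv_i^\top]_{RR}.$$

Hence $\Delta_R=\sum_{i\in R}[D_i]_{RR}$, which by hypothesis vanishes outside $S\times S$. The $S\times S$ block of the identity $\Sigma^{(1)}_{RR}\,\Delta_R\,\Sigma^{(2)}_{RR}=\Sigma^{(2)}_{RR}-\Sigma^{(1)}_{RR}$ therefore reads

$$\Sigma^{(1)}_{SS}\,[\Delta_R]_{SS}\,\Sigma^{(2)}_{SS}=\Sigma^{(2)}_{SS}-\Sigma^{(1)}_{SS}.$$

Multiplying by $\Theta^{(1)}_S$ on the left and by $\Theta^{(2)}_S$ on the right gives $[\Delta_R]_{SS}=\Delta_S$. The last claim follows because column $k$ of $D_i$ is zero unless $i$ is $k$ or a child of $k$. ∎

**Proof of Proposition 1.** Use (1) to define $J_0^u$ for every node $u\in[p]$. Labels grow along edges, since $u\to w$ implies $\mathrm{An}(u)\subseteq\mathrm{An}(w)$. Consequently,

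$$R=\{u\notin\mathrm{De}(k):\ \mathrm{An}(u)\cap\mathcal I=\emptyset\ \text{ or }\ J_0^u\subseteq J_0^k\}$$

is ancestral, and it contains no child of $k$.

The node $k$ lies in $S_\Delta\setminus J_0$, so it has an ancestor in $\mathcal I$. Thus every descendant of $k$ lies outside $J_0$ and has a label containing $J_0^k$. No such node belongs to $\mathcal M_\ell$. Since each node of $\mathcal M_\ell\cup\mathcal A_\ell$ satisfies one of the two alternatives defining $R$, we obtain $S=(\mathcal M_\ell\cup\mathcal A_\ell)\cap R$.

Now let $i\in R$ be a target, and let $u\in\mathrm{Fa}(i)$. Then $u\in R\cap S_\Delta$ and $J_0^u\subseteq J_0^i\subseteq J_0^k$. If $u\in J_0$, then $u\in J_0^u\subseteq J_0^k\subseteq\mathcal M_\ell$. If $u\notin J_0$, then $u\in\mathcal M_\ell\cup\mathcal A_\ell$ by the definition of these sets. In both cases $u\in S$, so Lemma 1 applies. ∎

**Proof of Theorem 1.** Condition (5) holds under either hypothesis. Hence every target lies in $S_\Delta\setminus J_0$ and is never cleared, so $\mathcal I\subseteq\hat{\mathcal I}$. Now let $k\notin\mathcal I$, so that $D_k=0$.

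Under (b), if $k$ belongs to a class, then Proposition 1 supplies a tested set with $[\Delta_S]_{kk}=0$. Hence $k\notin\hat{\mathcal I}$.

Under (a), Lemma 1 with $R=S=\mathrm{An}(k)$ shows that column $k$ of $\Delta_S$ is zero. Since $B_S=B_{SS}$, (A3) implies that $k$ has no parent. Thus $k\in J_0$ or $k\notin S_\Delta$, and again $k\notin\hat{\mathcal I}$.

For the final assertion, a parentless non-target has the same variance in both models, whereas a target $i$ does not, by (5) with $S=\{i\}$. So (3) holds under (a), and the argument for (a) does not depend on the labels. ∎

**Remark 3.** The text of [1] also describes Step 3 with the larger set $\mathcal M_\ell=J_0\cup\mathcal A_1\cup\dots\cup\mathcal A_{\ell-1}$, where each label is listed before its proper supersets. The same proof covers this variant. In the definition of $R$, replace "$J_0^u\subseteq J_0^k$" by "$J_0^u$ is contained in the label of one of $\mathcal A_1,\dots,\mathcal A_\ell$".

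**Proof of Proposition 2.** In each model, let $T=(\mathrm{Id}-B)^{-1}$. The entry $T_{aj}$ is the sum, over directed paths from $a$ to $j$, of the products of the edge weights. Since $X=T^\top\epsilon$,

$$\Sigma_{jk}=\sum_{a\in\mathrm{An}(j)\cap\mathrm{An}(k)}\sigma_a^2\,T_{aj}T_{ak}.\tag{6}$$

The vanishing statements in (2)–(4) hold for all parameters:

- By Lemma 1, $[\Delta_{[p]}]_{uu}=0$ for $u\notin\mathcal I\cup\mathrm{Pa}(\mathcal I)$.
- By (6), a node with no ancestor in $\mathcal I$ has the same variance in both models.
- By (6), nodes $j$ and $k$ with no common ancestor are uncorrelated in both models, so $[\Delta_{\{j,k\}}]_{jk}=0$.

The remaining statements say that finitely many rational functions of the parameters are nonzero. A rational function that is nonzero at one point is nonzero almost everywhere, so it suffices to give one such point for each.

Set all noise variances to $1$, except that the targets have noise variance $2$ in the second model. With all weights equal to $0$, we have $[\Delta_S]_{ii}=\frac12$ for $i\in\mathcal I\cap S$. This handles (5).

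For the other statements, give every edge the weight $1$ in both models. For each target $i$, the diagonal of $D_i$ then equals $\frac12$ on $\mathrm{Fa}(i)$, which handles (2). If $k$ has an ancestor in $\mathcal I$, then (6) gives $\Sigma^{(2)}_{kk}>\Sigma^{(1)}_{kk}$, which handles (3). Suppose in addition that $j$ has no ancestor in $\mathcal I$ and shares an ancestor with $k$. By (6), the entries $\Sigma_{jj}$ and $\Sigma_{jk}>0$ are the same in both models. Therefore

$$[\Theta_{\{j,k\}}]_{jk}=-\frac{\Sigma_{jk}}{\Sigma_{jj}\Sigma_{kk}-\Sigma_{jk}^2}$$

differs between them, which handles (4). ∎

**Proof of Proposition 3.** Take the edges $1\to2$, $1\to3$, $2\to3$, $1\to4$, and $3\to4$, each with weight $1$ in both models. Let the noise variances be $(1,a,1,b)$, where $(a,b)=(4,4)$ in the first model and $(a,b)=(3,6)$ in the second. Then $\mathcal I=\{2,4\}$ and

$$\Sigma=\begin{pmatrix}1&1&2&3\\1&1+a&2+a&3+a\\2&2+a&5+a&7+a\\3&3+a&7+a&10+a+b\end{pmatrix}.$$

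Writing sets as strings, the principal minors $d_S=\det\Sigma_{SS}$ are as follows.

| $S$ | ∅ | 1 | 2 | 3 | 4 | 12 | 13 | 14 | 23 | 24 | 34 | 123 | 124 | 134 | 234 | 1234 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|---|---|---|---|
| Model 1 | 1 | 1 | 5 | 9 | 18 | 4 | 5 | 9 | 9 | 41 | 41 | 4 | 20 | 20 | 40 | 16 |
| Model 2 | 1 | 1 | 4 | 8 | 19 | 3 | 4 | 10 | 7 | 40 | 52 | 3 | 21 | 24 | 45 | 18 |

Since $[\Theta_S]_{ii}=d_{S\setminus\{i\}}/d_S$, the entry $[\Delta_S]_{ii}$ vanishes exactly for

$$(S,i)=(1,1),\quad(123,3),\quad(1234,1).$$

In these three cases $\sigma_{S,i}=1$ in both models, so (A2) holds. None of the cases involves a target, and $\sigma_{S,i}^{-2}=[\Theta_{S\cap\mathrm{An}(i)}]_{ii}$, so (A1) holds.

To check (A3) at the targets, we list the pairs $\big([\Theta_S^{(1)}]_{ji},[\Theta_S^{(2)}]_{ji}\big)$ for $i\in\mathcal I$ and $j<i$, each preceded by its set $S$.

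| $(j,i)$ | Sets and entries |
|---|---|
| $(1,2)$ | 12: $(-\frac14,-\frac13)$; 124: $(\frac3{20},-\frac1{21})$; 123 and 1234: $(\frac34,\frac23)$ |
| $(1,4)$ | 14: $(-\frac13,-\frac3{10})$; 124: $(-\frac25,-\frac27)$; 134 and 1234: $(-\frac14,-\frac16)$ |
| $(2,4)$ | 24: $(-\frac7{41},-\frac3{20})$; 124: $(-\frac15,-\frac17)$; 234: $(\frac3{40},\frac2{45})$ |
| $(3,4)$ | 34: $(-\frac{11}{41},-\frac5{26})$; 234: $(-\frac{13}{40},-\frac29)$; 134 and 1234: $(-\frac14,-\frac16)$ |

The two entries differ in every listed case. The only omitted case is $(j,i)=(2,4)$ with $S=1234$, where $[B_S]_{24}=0$ in both models. Hence (A3) holds for $i\in\mathcal I$.

Step 1 now gives $S_\Delta=\{2,3,4\}$ and $J_0=\emptyset$, whether $J_0$ is formed graphically or by (3). The only set that could clear node $3$ is $\{1,2,3\}$. It is never tested, because node $1$ has been discarded. Thus $\hat{\mathcal I}=\{2,3,4\}\neq\mathcal I$. ∎
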